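# A Short Proof of the Oracle Inequality for Group Logistic Regression with $l_{p,q}$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the oracle inequality of Zhang, Wei and Liu for logistic regression with an $l_{p,q}$ penalty, $0<q\le 1\le p$. As in their argument, the unpenalized loss has a unique minimizer, a group restricted eigenvalue condition holds, and $\gamma>0$ bounds the Hessian from below at the intermediate point of Taylor's formula. We test the eigenvalue condition only on single groups and then add up one arithmetic–geometric mean inequality over the nonzero groups. No cone condition, sorting of groups or comparison of the $l_{p,q}$ and $l_{p,2}$ norms is needed. The resulting bounds are linear in the group sparsity and control the whole error vector. For $p\le 2$, they include a global recovery bound of order $\lambda^{2/(2-q)}$ in the penalty parameter $\lambda$. An example shows that the published recovery bound, which has a higher power of $\lambda$, needs this correction.

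**Keywords:** logistic regression; group sparsity; oracle inequality; $l_{p,q}$ regularization; recovery bound

**MSC:** 62J07; 62J12

## 1. Introduction

When explanatory variables come in groups, it is natural to penalize each group as a unit. The group LASSO does this for linear regression [1] and for logistic regression [2]. Hu et al. [3] analyzed the nonconvex $l_{p,q}$ penalty for least squares, and Zhang, Wei and Liu [4] carried their analysis over to the logistic loss.

Let $X\in R^{n\times(d+1)}$ have rows $X_i$ and a first column of ones, and let $y\in\{0,1\}^n$. Partition the coordinates into groups $\mathcal G_1,\dots,\mathcal G_r$. For $\lambda>0$, the model of [4] is

$$\min_\beta\ f(\beta)+\lambda\|\beta\|_{p,q}^q,\tag{1}$$

where

$$f(\beta):=\frac1n\sum_{i=1}^n\big[\ln(1+e^{X_i\beta})-y_iX_i\beta\big]>0,\qquad \|\beta\|_{p,q}:=\Big(\sum_{i=1}^r\|\beta_{\mathcal G_i}\|_p^q\Big)^{1/q}.$$

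The main result of [4] is its Theorem 1. Under a group restricted eigenvalue condition, it compares each point of a level set of (1) with the unique minimizer of $f$. It consists of an oracle inequality and an error bound on a distinguished set of groups.

The proof in [4] follows [3] and the restricted eigenvalue method of [5]. It places the error in a cone and compares two mixed norms by a lemma based on repeated use of the Cauchy–Schwarz inequality. It then solves a fractional-power inequality for the excess loss and substitutes the solution back. The error bound needs a second application of the eigenvalue condition, on a sorted set of groups. The recovery bound further needs a decomposition of the remaining groups into sorted blocks. For ungrouped linear regression, Li et al. [6] obtained bounds linear in the sparsity for all $0<q\le1$. They use Hölder's inequality and retain the cone and the sorted index sets.

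Our observation is that the eigenvalue condition of [4] can be used one group at a time. The theorem then becomes a sum of copies of one scalar inequality, and all the steps just listed disappear. We keep the Taylor expansion from [4] and the subadditivity of the penalty from [3]. Absorbing a term by the arithmetic–geometric mean inequality is a standard device for the LASSO ([7], Chapter 6). No result from these works is assumed in our proofs.

Section 2 contains the proofs. Section 3, on which the proofs do not depend, gives examples concerning the recovery bound and the meaning of the hypotheses. Section 4 concludes.

We use the following notation. The set of nonzero groups of $\bar\beta$ is $\mathcal S$, and $S:=|\mathcal S|$. For a set $\mathcal J$ of groups, $\beta_{\mathcal G_{\mathcal J}}$ is the corresponding subvector. The set $\mathcal J(\beta;N)$ indexes the $N$ groups outside $\mathcal J$ with the largest values of $\|\beta_{\mathcal G_i}\|_p$, or all groups outside $\mathcal J$ if there are fewer than $N$.

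## 2. Theoretical Analysis

We begin with an inequality for a single group and a property of the loss.

**Lemma 1.** *Let $0<q\le1$, $\lambda,\mu>0$ and $t:=(\lambda/\mu)^{1/(2-q)}$. For any norm and any vectors $u,v$,*

$$\lambda\big(\|u\|^q-\|v\|^q\big)\le\frac q2\,\mu\|u-v\|^2+\Big(1-\frac q2\Big)\mu t^2.\tag{2}$$

**Proof.** Put $a:=\|u-v\|$. Since $q\le1$, we have $\|u\|^q\le(\|v\|+a)^q\le\|v\|^q+a^q$. So the left side is at most $\lambda a^q=(\mu a^2)^{q/2}(\mu t^2)^{1-q/2}$. The weighted arithmetic–geometric mean inequality gives (2). $\square$

**Proposition 1.** *Let $\bar\beta$ be the unique minimizer of $f$ on $R^{d+1}$. Then $\nabla^2f$ is positive definite everywhere. For each $\beta^*$, there is a point $\xi$ on the segment from $\bar\beta$ to $\beta^*$ with*

$$f(\beta^*)-f(\bar\beta)=\tfrac12(\beta^*-\bar\beta)^T\nabla^2f(\xi)(\beta^*-\bar\beta).\tag{3}$$

**Proof.** If $Xv=0$, then $f(\bar\beta+v)=f(\bar\beta)$, so $v=0$. The Hessian has the form $X^TWX$ with $W$ diagonal and positive, so it is positive definite. Equation (3) is Taylor's formula with $\nabla f(\bar\beta)=0$. $\square$

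In [4], $\gamma$ denotes the least nonzero eigenvalue of the Hessian. The point of evaluation is not named there, but inequality (10) of that paper uses it at $\xi$. Accordingly, we let $\gamma$ be any number with

$$0<\gamma\le\lambda_{\min}\big(\nabla^2f(\xi)\big).\tag{4}$$

This covers the least eigenvalue at $\xi$, as well as any positive lower bound valid along the segment.

**Definition 1** ([4], after [3]). *The group restricted eigenvalue condition $(p,q)$-GREC$(S,N)$ holds if*

$$\phi_{p,q}(S,N):=\inf\frac{\gamma\|\beta\|_2}{\|\beta_{\mathcal G_{\mathcal N}}\|_{p,2}}>0.$$

*The infimum runs over all $\beta\ne0$ and all $\mathcal J$ with $|\mathcal J|\le S$ and $\|\beta_{\mathcal G_{\mathcal J^c}}\|_{p,q}\le\|\beta_{\mathcal G_{\mathcal J}}\|_{p,q}$, where $\mathcal N:=\mathcal J\cup\mathcal J(\beta;N)$.*

We work on the level set

$$L:=\big\{\beta:\ f(\beta)+\lambda\|\beta\|_{p,q}^q\le f(\bar\beta)+\lambda\|\bar\beta\|_{p,q}^q\big\},$$

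which contains every global minimizer of (1). The set $Lev_F(\bar\beta)$ of [4] is defined by omitting $f(\bar\beta)$ on the right. Since $f>0$, it is a subset of $L$.

**Theorem 1.** *Let $0<q\le1\le p$. Let $\bar\beta$ be the unique minimizer of $f$ on $R^{d+1}$, with $S\ge1$ nonzero groups. Let $\beta^*\in L$, let $\gamma$ satisfy (4), and assume $\phi:=\phi_{p,q}(S,S)>0$. Put $\mu:=\phi^2/(2\gamma)$ and $t:=(\lambda/\mu)^{1/(2-q)}$. Then*

$$\mu\|\beta^*-\bar\beta\|_{p,2}^2\ \le\ f(\beta^*)-f(\bar\beta)+\lambda\|\beta^*_{\mathcal G_{\mathcal S^c}}\|_{p,q}^q\ \le\ \mu St^2.\tag{5}$$

**Proof.** Write $h:=\beta^*-\bar\beta$, and let $E$ be the middle term of (5).

A nonzero vector supported on the single group $i$ is admissible in Definition 1 with $\mathcal J=\{i\}$. Hence $\phi\|h_{\mathcal G_i}\|_p\le\gamma\|h_{\mathcal G_i}\|_2$ for every $i$. With (3) and (4), this gives the first inequality:

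$$\mu\|h\|_{p,2}^2\le\frac\gamma2\|h\|_2^2\le f(\beta^*)-f(\bar\beta)\le E.\tag{6}$$

Now use $\beta^*\in L$, then Lemma 1 on each group in $\mathcal S$, and then (6):

$$E\le\lambda\sum_{i\in\mathcal S}\big(\|\bar\beta_{\mathcal G_i}\|_p^q-\|\beta^*_{\mathcal G_i}\|_p^q\big)\le\frac q2\,\mu\sum_{i\in\mathcal S}\|h_{\mathcal G_i}\|_p^2+\Big(1-\frac q2\Big)\mu St^2\le\frac q2E+\Big(1-\frac q2\Big)\mu St^2.\tag{7}$$

Therefore $E\le\mu St^2$. $\square$

Writing out the constants gives both assertions of the main theorem of [4].

**Corollary 1** (Theorem 1 of [4]). *Keep the assumptions of Theorem 1. Let $K$ be the least integer with $2^{K-1}q\ge1$, and put $\kappa:=2(1-2^{-K})/(2-q)$ and $\mathcal N_*:=\mathcal S\cup\mathcal S(\beta^*;S)$. Then*

$$f(\beta^*)-f(\bar\beta)+\lambda\|\beta^*_{\mathcal G_{\mathcal S^c}}\|_{p,q}^q\le2^{\frac q{2-q}}\lambda^{\frac2{2-q}}\gamma^{\frac q{2-q}}S^{\kappa}\big/\phi^{\frac{2q}{2-q}},\tag{8}$$

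$$\|\beta^*_{\mathcal G_{\mathcal N_*}}-\bar\beta_{\mathcal G_{\mathcal N_*}}\|_{p,2}^2\le(2\gamma\lambda)^{\frac2{2-q}}S^{\kappa}\big/\phi^{\frac4{2-q}}.\tag{9}$$

**Proof.** The right sides are $\mu S^\kappa t^2$ and $S^\kappa t^2$. Since $2^{1-K}\le q$, we have $\kappa\ge1$, so both bounds follow from (5). $\square$

Because (5) controls all groups at once, the global recovery bound needs no separate estimate for the groups outside $\mathcal N_*$.

**Theorem 2.** *Under the assumptions of Theorem 1, if also $p\le2$, then*

$$\|\beta^*-\bar\beta\|_2^2\le(2\gamma\lambda)^{\frac2{2-q}}S\big/\phi^{\frac4{2-q}}.\tag{10}$$

**Proof.** For $p\le2$, we have $\|h\|_2^2\le\|h\|_{p,2}^2$, and this is at most $St^2$ by (5). $\square$

**Remark 1.** With the constants carried over from (8) and (9), the recovery bound in Theorem 2 of [4] reads

$$\|\beta^*-\bar\beta\|_2^2\le2\,(2\gamma)^{\frac2{2-q}}\lambda^{\frac4{q(2-q)}}S^{\,1+\frac2q(\kappa-1)}\big/\phi^{\frac4{2-q}}.\tag{11}$$

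For $\lambda\ge1$, (10) implies (11). For small $\lambda$, (11) can fail (Section 3.1). Its derivation uses (8) to bound $\|\beta^*_{\mathcal G_{\mathcal S^c}}\|_{p,q}^q$ without dividing by $\lambda$. Restoring that division changes the power of $\lambda$ to $2/(2-q)$, and (10) implies the corrected statement for every $\lambda>0$.

**Remark 2.** One value of $\gamma$ can serve for all $\lambda$ and all $\beta^*\in L$. Indeed, $L$ lies in the compact set $\{\beta:\|\beta\|_{p,q}\le\|\bar\beta\|_{p,q}\}$. By Proposition 1, the least eigenvalue of $\nabla^2f$ has a positive minimum on the convex hull of this set.

**Remark 3.** Step (6) relies on the numerator $\gamma\|\beta\|_2$ in the definition of [4]. In the least squares setting of [3], $f(\beta)=\|A(\beta-\bar\beta)\|_2^2$ and the numerator is $\|A\beta\|_2$, where $A$ may have a kernel. If the corresponding $\phi$ is positive, then (5) still holds on $L$, with $\mu:=\phi^2$. Here the cone is needed, but the block decomposition is not.

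To see this, put $a_i:=\|h_{\mathcal G_i}\|_p$. Membership in $L$ and subadditivity give $\sum_{i\notin\mathcal S}a_i^q\le\sum_{i\in\mathcal S}a_i^q$. The eigenvalue condition then gives $\mu\sum_{i\in\mathcal N_*}a_i^2\le f(\beta^*)\le E$. This is enough for (7), so $E\le\mu St^2=\lambda St^q$, and hence $\sum_{i\notin\mathcal S}a_i^q\le St^q$. For each $i\notin\mathcal N_*$, there are $S$ groups outside $\mathcal S$ of norm at least $a_i$. Thus $a_i\le t$, that is, $\mu a_i^2\le\lambda a_i^q$. Adding these inequalities yields

$$\mu\|h\|_{p,2}^2\le f(\beta^*)+\lambda\sum_{i\notin\mathcal N_*}a_i^q\le E.$$

## 3. Examples

The first example disproves (11). The other two concern the wording of Theorem 1 in [4], which leaves open where the Hessian is evaluated and whether $\bar\beta$ minimizes $f$ globally or only among $S$-group-sparse vectors. We have adopted the readings used in its proof. The examples show that the theorem is false if $\gamma$ is evaluated only at $\bar\beta$, or if $\bar\beta$ is only a constrained minimizer.

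All groups below are singletons, so $\phi=\gamma$. All points $\beta^*$ lie in the smaller set $Lev_F(\bar\beta)$. Put $\ell(u):=\ln(1+e^{-u})$ and $\beta=(\beta_0,b)$. Given vectors $z_1,\dots,z_m$ spanning $R^d$, we take the $2m$ observations $(X_i,y_i)=((1,z_j^T),1)$ and $((1,-z_j^T),0)$. Then $f$ is strictly convex and even in $\beta_0$, and

$$f(0,b)=\frac1m\sum_j\ell(z_j^Tb),\qquad\nabla^2f(0,b)=\frac1m\sum_j\ell''(z_j^Tb)\,\mathrm{diag}(1,z_jz_j^T).$$

We use that $\ell''(u)=e^u/(1+e^u)^2$ decreases with $|u|$, and that $N\ell(u)+\ell(-u)$ is minimized at $u=\ln N$.

### 3.1. The Power of $\lambda$ in the Recovery Bound

Let $0<\varepsilon\le1$, and take the $z_j$ to be $\varepsilon,\varepsilon,\varepsilon,-\varepsilon$. Then $\bar\beta=(0,\varepsilon^{-1}\ln3)$ and $S=1$. For $\lambda=\varepsilon^q$, the point $\beta^*=0$ lies in $Lev_F(\bar\beta)$, because $\ln2\le(\ln3)^q$.

Along the segment from $\bar\beta$ to $0$, the least eigenvalue of the Hessian lies in $[3\varepsilon^2/16,\ \varepsilon^2/4]$. With $\gamma$ in this range, the right side of (11) stays bounded as $\varepsilon\to0$. The left side equals $(\ln3)^2\varepsilon^{-2}$, so (11) fails. The right side of (10) has the correct order $\varepsilon^{-2}$.

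### 3.2. The Hessian at the Minimizer Is Not Enough

Let $q=1$ and $B:=\ln N$, with $N$ a large integer. Take $N$ copies of $(1,0)$ and one copy each of $(-1,0)$, $(1,-1)$ and $(-1,1)$, so that $m=N+3$. Then $\bar\beta=(0,B,B)$.

For $\beta^*=(0,B,0)$, we have $mf(\beta^*)=m\ell(B)+2B\le3B$. Hence $\beta^*\in Lev_F(\bar\beta)$ for $\lambda=3/m$.

The matrix $m\nabla^2f(\bar\beta)$ has a positive definite limit as $N\to\infty$. With $\gamma=\lambda_{\min}(\nabla^2f(\bar\beta))$, the right sides of (8) and (9) would therefore be $O(1/m)$ and $O(1)$. Their left sides are at least $(B-2\ln2)/m$ and $B^2$, so both inequalities would fail.

### 3.3. A Sparsity-Constrained Minimizer Is Not Enough

Keep $q=1$ and $B=\ln N$. Take $2N$ copies each of $(1,4,0)$ and $(1,0,4)$, $N$ copies of $(0,2,2)$, and four copies of $(-1,2,2)$, so that $m=5N+4$.

On the $b_1$-axis, $f$ is minimized at $\bar\beta=(0,B,0,0)$, and $f(\bar\beta)\to\frac15\ln2$. On each other coordinate axis, $f\ge\frac{2N}m\ln2\to\frac25\ln2$. For large $N$, the point $\bar\beta$ is thus the unique minimizer among vectors with at most one nonzero group.

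At $\beta^*=(0,0,B/4,B/4)$, every $z_j^Tb$ equals $B$, so $f(\beta^*)\le1/N$. Hence $\beta^*\in Lev_F(\bar\beta)$ for $\lambda=2/(NB)$.

Along the segment, $|z_j^Tb|\le B$, so $\ell''(z_j^Tb)\ge1/(4N)$. Also, $\frac1m\sum_jz_jz_j^T$ has a positive definite limit. The least eigenvalue of the Hessian is therefore at least $c/N$ on the whole segment, for some constant $c>0$. With $\gamma\ge c/N$, the right side of (9) is $O(B^{-2})$, while its left side is at least $B^2$.

## 4. Conclusions

When the logistic loss has a unique minimizer and $\gamma$ satisfies (4), the main theorem of [4] follows from the two chains (6) and (7). They need only Taylor's formula, the eigenvalue condition on single groups, and Lemma 1. The same argument replaces $S^\kappa$ by $S$, applies to a larger level set, and gives the corrected global recovery bound for $p\le2$.

Uniqueness of the minimizer forces $X$ to have full column rank. Neither the theorem of [4], read in this way, nor Theorem 1 therefore covers logistic regression with $d\ge n$. That case requires a different curvature assumption.
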